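# On the Predictive Capability of Simple Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Elman observed that a simple recurrent network (SRN) trained on sentences of a context-free grammar predicts the next word well [6]. Moriya and Nishino asked whether such networks are adequate for natural language [16]. They showed that SRNs whose gates have a finite range are equivalent to finite automata with output, and so answered no. They also placed the size of the smallest network between log m and m, up to constants, where m is the number of states of the minimal automaton. Their result rules out exact recognition, but it does not explain Elman's observation. The remaining question is how close a network of N such gates can come to optimal prediction of context-free text.

General simulations of automata use a number of gates polynomial in the number of states [3, 13]. Much smaller networks are known for Dyck languages of bounded depth [11] and for a class of bounded-stack automata [20]. These constructions maintain one stack, determined by the input. For an ambiguous grammar the stack is hidden, and prediction requires a distribution over exponentially many stacks. The standard algorithms represent this distribution by a chart of quadratic size [14, 19]. Charts are pruned in practice [17, 19], with accuracy assessed by experiment.

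On the information-theoretic side, Sharan et al. bound the loss of a finite window by mutual information [18]. Chen et al. show that a recurrent state must be large enough to hold the mutual information between adjacent blocks, and note that this condition is not sufficient [4]. Gaitonde et al. separate working memory from context windows for broadcast processes on a fixed tree [8]. These results do not supply a small network when the tree is random and hidden.

In this paper, we determine the optimal loss up to a polylogarithmic factor. We consider the stationary text of a *critical* probabilistic context-free grammar, which models the interior of a very long sentence. The grammar may be arbitrarily ambiguous. Suppose that the mutual information between adjacent blocks of n words is not O(log n), as is reported for natural language [4, 5]. We prove that the least excess logarithmic loss per word among SRNs with N gates satisfies

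$$\frac{c}{N}\ \le\ \Delta_{\min}(N)\ \le\ \frac{(\log N)^C}{N}.$$

The exponent 1 is the same for all these grammars. The upper bound uses binary gates, one hidden layer and one step per word. In contrast, any predictor that sees only the last N words loses Ω(N^{-1/2}), whatever its computing power. So N recurrent gates are worth a window of nearly N² words.

The main step is a provably safe way to forget. In Section 3, we show that a short string before a constituent and a short string after it often provide overwhelming statistical evidence that they belong together. In Section 4, we use this evidence to discard almost all of the chart, and we implement what remains on an SRN. In Section 5, we prove the lower bounds and the main theorem. We also show that the probability of a random sentence of length n can be computed almost exactly in n(log n)^{O(1)} time. In the worst case, even recognition is conditionally as hard as matrix multiplication [1]. Average-case parsing of unambiguous grammars is studied in [12].

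## 2 Preliminaries

Logarithms are binary. The positive constants c and C may change from line to line, and depend only on the grammar and the range of the gates. Elements of the finite alphabet Σ are called *words*. We write Y(i,j] for Y_{i+1}⋯Y_j. An event has *overwhelming probability* if it fails with probability O(n^{-k}) for every k.

### 2.1 Simple Recurrent Networks

Following [16], fix a finite set VAL ⊇ {0,1} and a function F: **R** → VAL with F[x] = 0 for x ≤ 0 and F[x] = 1 for x > 1.

**Definition 2.1** *An SRN of size N has an initial state s₀ ∈ VAL^N and computes*

$$s_t=F[Ws_{t-1}+U\mathbf e(Y_t)],$$

*where **e**(Y_t) is the one-hot vector of Y_t and F acts on each coordinate. Its output unit consists of linear forms o_a, a ∈ Σ, which are positive on reachable states. Its prediction for Y_{t+1} is π_t(a) = o_a(s_t)/Σ_b o_b(s_t).*

Since the input is one-hot, U can supply biases. One gate can therefore compute any AND or OR of binary gates, input bits and their negations.

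A *predicting machine* is a Moore machine whose output in each state is a distribution on Σ. An SRN of size N is a predicting machine with at most |VAL|^N states.

**Definition 2.2** *For a stationary text with entropy rate h, the excess loss of a predictor is*

$$\Delta=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[-\log\pi_t(Y_{t+1})]-h .$$

### 2.2 Critical Grammars

Let G be a probabilistic context-free grammar with rules A → BB′ and A → a. It has g nonterminals, all reachable from the start symbol S. We assume that derivations terminate with probability 1. For a finite tree τ, possibly with unexpanded leaves, p(τ) is the product of its rule probabilities. The (A,B) entry of the *mean matrix* is the expected number of children of A labelled B.

**Definition 2.3** *G is critical if its mean matrix has spectral radius 1 on the strongly connected class of S, and spectral radius less than 1 on every other class.*

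This is the usual normalization for long sentences. Suppose that the nonterminals with infinite languages form one class, and that S derives a sentential form containing S twice. Then the grammar can be reweighted to be critical without changing the distribution of trees of any given length. To do so, evaluate its generating functions at their common singularity [7, Section VII.6].

An *A-frame* is obtained by expanding A and then expanding all nonterminals other than S, until only words and S-leaves remain. Deleting S from the mean matrix leaves spectral radius less than 1, so the size of a frame has an exponential tail.

An S-frame has one S-leaf on average. Indeed, extend the right Perron vector of the class of S by zero. Its sum over the unexpanded leaves is a martingale with bounded increments, and optional stopping applies. Since derivations terminate, both zero S-leaves and at least two S-leaves have positive probability.

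A derivation tree is thus divided into *generations* of frames, with the root frame in generation 0. The generation of an S-node is that of the frame rooted at it.

**Definition 2.4** *A context is a derivation tree of a sentential form LSR from S, where L, R ∈ Σ\*. Its yield is (L,R), and its unexpanded leaf is the hole. Its depth is the number of proper ancestors of the hole labelled S.*

The weights p of the contexts of depth 1 sum to the mean number of S-leaves of a frame, which is 1. Hence p is a probability distribution on contexts of depth d. A random such context is the composition of d independent contexts of depth 1. We denote its yield by (L_d,R_d) and the law of this pair by ω_d.

### 2.3 The Text of a Grammar

We use the invariant infinite tree of Aldous [2]. Let μ be the mean number of words in an S-frame.

1. Choose an S-frame ξ with one marked word, each such choice having probability p(ξ)/μ. Expand its S-leaves independently.
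2. Put this tree in the hole of a random context of depth 1. Put the result in the hole of another independent context, and so on forever.
3. Number the words from left to right so that the marked word is Y₁.

Almost surely there are infinitely many words on both sides. The sequence (Y_t) is the *text* of G. The integer x denotes the *boundary* between Y_x and Y_{x+1}. A node has *span* (i,j] if its words occupy positions i+1,…,j.

The words to the right of x are covered by a sequence of maximal subtrees lying to the right of x. Let σ_x be the sequence of their root labels, and let r(x) be the right end of the first one. Every node starting at x ends at or before r(x).

**Lemma 2.1** *The tree is stationary. There are constants ν_A > 0 such that, for every derivation tree τ with root A and j−i words,*

$$\Pr[\tau\text{ occurs with span }(i,j]]=\nu_A\,p(\tau).\tag{1}$$

*Given σ_x and Y(−∞,x], the maximal subtrees to the right of x are independent derivation trees from their root labels.*

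*Proof.* Let A = S and i < 1 ≤ j. Then τ decomposes uniquely into a bottom tree and contexts, so (1) holds with ν_S = 1/μ. The events with i ≤ −1 and j ≥ 1 are nested or disjoint, they determine the infinite tree, and their probabilities do not change when i and j are increased by 1. This proves stationarity, and hence (1) for A = S.

For A ≠ S, sum over the subtree at the lowest S-ancestor. This gives (1), where μν_A is the mean number of A-nodes in an S-frame.

For the last assertion take x = 1. Given the rules and directions on the path upward from Y₁, the product form of p makes all subtrees off that path independent. ∎

Let P(w) be the stationary probability of a string w. Lemma 2.1 gives

$$H(Y(0,n]\mid\sigma_0)\le H(Y(0,n]\mid Y(-\infty,0])=nh.\tag{2}$$

**Definition 2.5** *Let I(n) be the mutual information between Y(−n,0] and Y(0,n]. A critical grammar is long-range if I(n) is not O(log n).*

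### 2.4 Tail estimates

**Lemma 2.2** *The following hold for every critical grammar.*

*(a) Pr[|L_d|+|R_d| ≥ x] ≤ Cd/√x, and H(|L_d|)+H(|R_d|) = O(log(d+1)).*

*(b) Let D_n be the number of maximal subtrees to the right of x that meet (x,x+n]. Then 𝔼D_n = O(√n), and D_n ≤ √n log³n with overwhelming probability. The same holds on the left.*

*(c) The number of nodes ending at a given boundary has an exponential tail.*

*(d) In a derivation tree from any nonterminal, let X_k be the total size of the frames in the first k generations. Then Pr[X_k > k²x] ≤ Ce^{−cx}.*

*Proof.* The S-nodes of a tree from S form a critical branching process with finite positive variance. Their number is at least x with probability Θ(x^{-1/2}) [9, Section I.13]. The number T of words has a tail of the same order. For the lower bound, T is at least half the number of S-nodes. For the upper bound, when ε is small, εx independent frames have total size at least x with exponentially small probability.

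(a) We have 𝔼 min(T,x) ≤ C√x. The top frame of a context of depth 1 is a frame biased by its number of S-leaves, so its size still has an exponential tail. Subadditivity of min(·,x) gives 𝔼 min(|L_d|+|R_d|, x) ≤ Cd√x. Markov's inequality gives the tail bound. The entropy bound follows from H(X) ≤ 2𝔼 log(1+X)+1, valid for nonnegative integer X.

(b), (c) Take x = 1. Each context above Y₁ has at least n words on its right with probability at least c/√n, independently. Let κ be the index of the first such context. Then D_n is at most the length of the upward path through the bottom frame and the first κ contexts. These path segments have exponential tails. Wald's identity gives the mean. With overwhelming probability κ ≤ √n log²n, and a Chernoff bound gives the second claim. The left side is symmetric. For n = 1, the same path contains all nodes ending at x and has an exponential tail, which gives (c).

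(d) First let the root be S. Put θ = ε/k² and f_i = ln 𝔼e^{θX_i}. If s(ξ) is the number of S-leaves of ξ, then, as long as θ+f_i is small,

$$f_{i+1}=\ln\mathbb E\,e^{\theta|\xi|+f_i s(\xi)}\le f_i+\theta\,\mathbb E|\xi|+C(\theta+f_i)^2 .$$

For small fixed ε, induction gives f_i ≤ 2iθ𝔼|ξ| for i ≤ k. Hence 𝔼e^{θX_k} = O(1). Another root changes only the first frame, which also has an exponential tail. Markov's inequality completes the proof. ∎

## 3 Constructing Witnesses

In this section, we construct a test which recognizes that two strings are the two sides of one context. We start from the following condition at a single depth d₀:

$$I(L_{d_0};R_{d_0})>H(|L_{d_0}|)+H(|R_{d_0}|).\tag{3}$$

The left side is finite, because L and R are independent given the rules and directions on the path to the hole, and this path has finite entropy.

**Lemma 3.1** *A long-range grammar satisfies (3) for some d₀.*

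*Proof.* Otherwise I(L_d;R_d) = O(log(d+1)) by Lemma 2.2(a). Let (a,b] be the span of the lowest S-ancestor of Y₁, and put U⁻ = Y(a,0] and U⁺ = Y(0,b]. These are independent given the path from Y₁ to that ancestor, so I(U⁻;U⁺) = O(1).

Let (L_d,R_d) be the yield of the next d = n² contexts. It is independent of (U⁻,U⁺), so

$$I(L_d,U^-;\,U^+,R_d)=O(\log n).$$

Except with probability O(e^{−cn²}), both L_d and R_d have length at least n. Thus H(Y(−n,0] | L_d,U⁻) and H(Y(0,n] | U⁺,R_d) are O(1). It follows that I(n) = O(log n), a contradiction. ∎

**Lemma 3.2** *If (3) holds, there is γ > 0 such that, as d → ∞ through multiples of d₀, the pair (L,R) = (L_d,R_d) satisfies*

$$\omega_d(L,R)\ge 2^{\gamma d}P(L)P(R)\tag{4}$$

*with probability tending to 1.*

*Proof.* Let d = kd₀. Write L = L¹⋯L^k and R = R^k⋯R¹, where the pairs (L^i,R^i) are independent with law ω_{d₀}. Let λ, ρ be the laws of L^i, R^i, and let q, q′ be the laws of their lengths.

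A string and the lengths of its pieces determine the pieces, and P sums to 1 over strings of a given length. Hence

$$\mathbb E\Big[P(L)\prod_i\frac{q(|L^i|)}{\lambda(L^i)}\Big]\le1 .$$

The same holds on the right. With probability at least 1−2/k, both variables are at most k. Since ω_d(L,R) ≥ ∏ω_{d₀}(L^i,R^i), we then have

$$\log\frac{\omega_d(L,R)}{P(L)P(R)}\ge\sum_{i=1}^k\log\frac{\omega_{d_0}(L^i,R^i)\,q(|L^i|)\,q'(|R^i|)}{\lambda(L^i)\rho(R^i)}-2\log k .$$

The summands are independent, identically distributed and integrable. Their mean is positive by (3). The law of large numbers gives (4). ∎

**Definition 3.1** *A pair (L,R) satisfying (4) is a d-witness.*

Since ω_d is a distribution,

$$\sum_{(L,R)\text{ a }d\text{-witness}}P(L)P(R)\le2^{-\gamma d}.\tag{5}$$

So witnesses are typical in a context and very rare in independent pieces of text. We obtain the following criterion.

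**Theorem 3.1** *A critical grammar is long-range if and only if (3) holds for some d₀. In that case I(n) ≥ c√n for all large n.*

*Proof.* By Lemma 3.1, it suffices to derive the bound from (3). Let d be the multiple of d₀ nearest to ε√n, for a small constant ε. Consider the event that some d-witness has L occurring in Y(−n,0] and R occurring in Y(0,n].

Apply Lemmas 2.2(a) and 3.2 to the first d contexts above Y₁. They show that this event has probability at least 1/2 for large n. If the two blocks were independent, (5) would bound its probability by (n+1)²2^{−γd}. The data processing inequality gives I(n) ≥ γd/2 − log(n+1) − 1. ∎

**Example 3.1** Take the four rules S → n_i v_i and S → n_i S S v_i, i = 1,2, each with probability 1/4, and put them in normal form. They express number agreement between a noun and a verb across embedded clauses. The unmatched nouns of L_d and the unmatched verbs of R_d reveal the same d fair bits. Thus I(L_d;R_d) ≥ d, and (3) holds for a large d₀.

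Now replace each word, with probability ε, by a uniformly random word. Every tree shape of the right length then becomes a parse of every sentence. The lengths are unchanged, and mutual information is lower semicontinuous. So (3) still holds for small ε > 0.

## 4 Constructing Simple Recurrent Networks

Throughout this section, G is long-range. The network will process blocks of n words and restart after each block. We describe the block Y(0,n].

Let n be large, let d be a multiple of d₀ with log²n ≤ d ≤ 2log²n, and put

$$\ell=d^3,\qquad K=d^{14},\qquad D=\sqrt n\,\log^3n .$$

We assume that ℓ divides n. Let 𝒲 be a set of pairs of strings, each string of length at most ℓ, which contains all d-witnesses of such lengths and satisfies

$$\sum_{(L,R)\in\mathcal W}P(L)P(R)\le2^{1-\gamma d}.\tag{6}$$

The factor 2 leaves room for rounding. We fix 𝒲 in Section 4.3.

### 4.1 Live boundaries

**Definition 4.1** *Boundaries 0 ≤ a < b ≤ n−ℓ match if, for some (L,R) ∈ 𝒲, L is a suffix of Y(0,a] and R is a prefix of Y(b,b+ℓ].*

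Multiples of ℓ are called *checkpoints*. At each checkpoint t we have a list Λ_t of *live* boundaries, starting with Λ₀ = {0}. We construct Λ_{t+ℓ} as follows.

1. The *working set* V consists of the K largest elements of Λ_t (all of them, if there are fewer) and t+1,…,t+ℓ. For t < j ≤ t+ℓ, put V_j = V ∩ [0,j).
2. Append t+1,…,t+ℓ to the list.
3. For every matching pair with a ∈ V and t−ℓ < b ≤ t, delete all x with a < x < b.

Only the working set is changed, and V_j depends only on words before Y_j. A node with span (i,j] ⊆ (0,n] is *visible* if i ∈ V_j. We will show that all nodes of the true tree inside the block are visible, although the list stays short.

The first lemma says that deletion is safe.

**Lemma 4.1** *With overwhelming probability, r(x) < b+ℓ whenever a and b match and a < x < b.*

*Proof.* Fix a < x < b and (L,R) ∈ 𝒲. Let 𝒜 be the event that L is a suffix of Y(0,a]. Let ℬ be the event that r(x) ≥ b+ℓ and R is a prefix of Y(b,b+ℓ].

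The event ℬ depends only on the first subtree to the right of x. Given its label A₁, this subtree is independent of 𝒜 by Lemma 2.1. With A ranging over labels of positive probability,

$$\Pr[\mathcal A\cap\mathcal B]\le P(L)\max_A\Pr[\mathcal B\mid A_1=A]\le\frac{P(L)P(R)}{\min_A\Pr[A_1=A]} .$$

By (6), the sum over all choices is O(n³2^{−γd}). ∎

The next lemma says that there are many opportunities to delete. An S-node z of a finite tree τ is *sealed in τ* if its d-th S-ancestor belongs to τ and the context between that ancestor and z has its yield in 𝒲. A boundary of τ, including its two ends, is *exposed* if it is not strictly inside the span of a sealed node.

**Lemma 4.2** *With overwhelming probability, every subtree with span inside (0,n] has at most d⁶ exposed boundaries.*

*Proof.* First consider a random derivation tree from any nonterminal. By Lemmas 2.2(a) and 3.2, Pr[(L_d,R_d) ∈ 𝒲] ≥ 1/2.

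Below an S-node, the expected number of S-nodes whose contexts lie in a given set is the total weight of that set. A random context of depth d² consists of d independent contexts of depth d. Hence the expected number of S-nodes in generation d²+1 which are neither sealed nor below a sealed node is O(2^{−d}).

Suppose that there are none. Each interior boundary separates the children of exactly one binary node. For an exposed boundary, this node lies in a frame of generation at most d². By Lemma 2.2(d), there are at most d⁶−2 such nodes with overwhelming probability.

By (1), a union bound over root labels and starting boundaries transfers the result to the text, at the cost of a factor O(n). ∎

Let 𝒢 be the event that the conclusions of Lemmas 4.1 and 4.2 hold and that, for every boundary x ∈ [0,n]:

- at most d nodes end at x;
- on each side of x, at most D maximal subtrees meet the n nearest words.

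By Lemma 2.2, 𝒢 has overwhelming probability.

**Lemma 4.3** *On 𝒢, every node inside (0,n] is visible, and |Λ_t| ≤ √n d^{11} at every checkpoint.*

*Proof.* By Lemma 4.1, a boundary x can be deleted only at a checkpoint later than r(x). We prove two statements about nodes with spans (i,j] ⊆ (0,n], by induction on the checkpoint t.

- (A_t) If j ≤ t−ℓ, then |Λ_t ∩ [i,j]| ≤ d⁹.
- (B_t) If i ≤ t < j ≤ t+ℓ, then i ∈ Λ_t and |Λ_t ∩ [i,t]| ≤ K−ℓ.

For (A_t), let (a,b] be the span of a node sealed in the given subtree. Then a and b match. Let s be the checkpoint with s < b ≤ s+ℓ, so that s+2ℓ ≤ t. We claim that Λ_t has no element in (a,b−ℓ].

Suppose first that a ∈ Λ_{s+ℓ}. Then a is among its K largest elements. This follows from (B_s) if a ≤ s, and is immediate otherwise. So all boundaries strictly between a and b are deleted by time s+2ℓ.

Suppose instead that a was deleted by a matching pair a′ < a < b′. Then b ≤ r(a) < b′+ℓ. The same pair therefore removed all of (a,b−ℓ]. This proves the claim.

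The maximal sealed nodes have distinct exposed left ends, so there are at most d⁶ of them. Each has at most ℓ−1 live boundaries strictly inside it. Adding the exposed boundaries gives at most d⁶ℓ = d⁹.

For (B_t), we have r(i) ≥ j > t, so i ∈ Λ_t. The count is trivial if i ≥ t−ℓ. Otherwise (i,t−ℓ] is tiled by the left siblings along the path from the given node to the word Y_{t−ℓ+1}. Their parents are distinct and end in (t−ℓ,j], so there are at most 2ℓd siblings. By (A_t), the count is at most 2ℓd·d⁹+ℓ ≤ K−ℓ.

Visibility follows from (B_t) when i ≤ t < j ≤ t+ℓ, and is automatic when t < i < j ≤ t+ℓ.

Finally, tile (0,t−ℓ] by the maximal subtrees it contains. Each is maximal to the right of 0 or maximal to the left of t−ℓ, so there are at most 2D. By (A_t), |Λ_t| ≤ 2Dd⁹+ℓ+1 ≤ √n d^{11}. ∎

### 4.2 Pruned charts

The predictor does not know σ₀. We therefore add a symbol ⊥ with rules ⊥ → A⊥, each of probability 1/g, one for each nonterminal A of G. Let Q be the law of the infinite derivation from ⊥. It generates a sequence of trees with independent uniform root labels.

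Let Γ(A′,A) be the expected number of A-nodes on the leftmost branch of a derivation from A′, including its root. It is finite, since this branch is an absorbing finite Markov chain.

We restrict the prefix computation of [14, 19] to visible nodes. Fix a block y, and hence the sets V_j. Put β(i,j,A) = 0 if i ∉ V_j. For i ∈ V_j, define

$$\beta(j-1,j,A)=p(A\to y_j),$$

$$\beta(i,j,A)=\sum_{i<x<j}\ \sum_{B,B'}p(A\to BB')\,\beta(i,x,B)\,\beta(x,j,B')\qquad(i<j-1).\tag{7}$$

Let φ(0,·) be the indicator of ⊥, and define

$$\varphi(j,B')=\sum_{i\in V_j}\ \sum_{A',A,B}\varphi(i,A')\,\Gamma(A',A)\,p(A\to BB')\,\beta(i,j,B).\tag{8}$$

Put Z_j = Σ_A φ(j,A). When Z_j > 0, the prediction is

$$\pi_j(a)=\frac1{Z_j}\sum_{A',A}\varphi(j,A')\,\Gamma(A',A)\,p(A\to a).\tag{9}$$

Otherwise it is uniform.

**Lemma 4.4** *For every y ∈ Σⁿ, almost surely,*

$$\prod_{j<n}\pi_j(y_{j+1})\ \ge\ Z_n\ \ge\ g^{-D}\Pr[Y(0,n]=y,\ \mathcal G\mid\sigma_0].$$

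*Proof.* By (7), β(i,j,A) is the total probability of the trees from A which yield y(i,j] and have only visible nodes.

Let 𝒬_j be the event that the derivation from ⊥ begins with y(0,j] and that all nodes ending at or before j are visible. We claim that φ(j,B′) is the Q-probability that 𝒬_j holds and the largest node starting at j has label B′.

For j > 0, that node is the right child in a rule A → BB′, whose left child has some span (i,j]. The parent lies on the leftmost branch of the largest node starting at i. All nodes ending in (i,j] belong to the subtree of the left child. Summing over i and the labels gives (8), which proves the claim.

Thus Z_j = Q(𝒬_j), and π_j is the law of the next word given 𝒬_j. Hence Z_{j+1} ≤ Z_jπ_j(y_{j+1}). This gives the first inequality.

For k ≤ D, consider the event that exactly k maximal subtrees meet the block, that their yield begins with y, and that all their nodes inside the block are visible. It depends only on the first k subtrees. Its probability given σ₀ is g^k times the Q-probability that it occurs with the first k labels of σ₀. These Q-events are disjoint subsets of 𝒬_n. By Lemma 4.3, summing over k gives the second inequality. ∎

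### 4.3 Implementing charts on Boolean circuits

We store the list as a stack of *records*, with the largest boundary on top. The record of j contains:

- the number j and the last min(j,ℓ) words of Y(0,j];
- the values φ(j,·);
- the pairs (i, β(i,j,·)) for i ∈ V_j.

Real values are stored in floating point, with d-bit mantissas and exponents. A record has d^{O(1)} bits. The stack has capacity ⌈√n d^{11}⌉. Unused places hold blank records with zero values, and records pushed past the bottom are lost. When the top record shows n, the stack is reset. By Lemma 4.3, no record is lost on 𝒢.

**Lemma 4.5** *There are Boolean circuits of size d^{O(1)} and depth O(log³d) for the following tasks.*

*(a) Given the top K records at checkpoint t and Y(t,t+ℓ], compute the records that replace them.*

*(b) Given these K records, j−t and Y(t,j], where t ≤ j < t+ℓ, compute the binary digits of positive numbers o_a.*

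*The distribution π̂_j proportional to the o_a always satisfies π̂_j(a) ≥ n^{-4}. If no record has been lost and Z_j > 0, then π̂_j(a) ≥ (1−1/n)π_j(a).*

*Proof.* We use the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [21]; see also [15] for commutative semirings. A circuit of additions and multiplications with size s and formal degree k has an equivalent circuit of fan-in two, size (sk)^{O(1)} and depth O(log²(sk)), with no subtraction.

*Chart values.* Index the working set by rank, and fetch the stored values by comparing boundary numbers. Treat the constants of G and the indicators of the new words as further inputs. Then (7), (8) and the numerators in (9) form a circuit of size d^{O(1)} and degree O(K+ℓ). Reduce its depth to O(log²d).

Each floating-point operation has a Boolean circuit of size d^{O(1)} and depth O(log d). Nonzero chart values lie between 2^{−O(n)} and 1, so at this depth the exponents do not overflow. All numbers are nonnegative. Therefore one evaluation introduces a relative error of at most 2^{O(log²d)}2^{−d}, and so a factor within e^{±η}, where η = 2^{−d/2}.

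These errors accumulate only linearly. In a monomial of a new β(i,j,A), the stored factors are β-values on disjoint subintervals of (i,t]. In a monomial of a new φ(j,A), they are one value φ(i,·) with i ≤ t and such β-values. By induction, the computed β(i,j,A) is within a factor e^{±η(j−i)} of the exact value, and φ(j,A) is within e^{±ηj}.

*Matching.* For strings of length at most ℓ, the value ω_d(L,R) has a circuit without subtraction of size and degree d^{O(1)}. It is the unpruned recursion (7) on LSR, with an extra index counting S-nodes above the hole.

The same is true of P(w). For |w| ≤ 1 it is a constant. For |w| ≥ 2, applying (1) to the lowest node covering w gives

$$P(w)=\sum_{A\to BB'}\nu_A\,p(A\to BB')\sum_{\substack{w=uv\\|u|,|v|\ge1}}\mathrm{suf}_B(u)\,\mathrm{pre}_{B'}(v).$$

Here pre and suf are the probabilities that a yield has the given prefix or suffix. The unpruned recursions (7), (8) and the numerator of (9), started from B′, compute pre_{B′}. Their mirror images compute suf_B.

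Evaluate these circuits as above. Define 𝒲 to consist of the pairs for which the computed ω_d(L,R) is at least 3/4 of the computed 2^{γd}P(L)P(R). This set contains the required witnesses and satisfies (6). All d^{O(1)} tests of one update run in parallel. Counting and selection then remove the deleted records.

*Output.* Scale the numerators of (9) by a common power of 2 so that the largest lies in [1/2,1]. If all vanish, set them to 1. Round each up to a positive multiple of 2^{−⌈3 log n⌉}. Both bounds on π̂_j follow for large n. ∎

### 4.4 Constructing simple recurrent networks which predict the text

An SRN evaluates only one layer of a circuit per word, but its prediction is due immediately. We remove the delay by computing answers for all short continuations in advance, in the spirit of classical speed-up arguments [10]. The network has the following parts.

1. A ring of ℓ gates holds the time modulo ℓ. A shift register holds the last 2ℓ words.

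2. An array holds the stack, with its top in a fixed place. An update rewrites the top and shifts the rest by one of at most K+ℓ+1 offsets, or resets the array. By Lemma 4.5, this takes √n d^{O(1)} gates arranged in O(log³d) layers. The ring signals when to load the result, which happens well before the next checkpoint. At other times the array keeps its contents.

3. At any time j, the array reflects a checkpoint t > j−2ℓ. Let δ ≤ ℓ. The output due at time j+δ is determined by the ring, the shift register, the top 3K records and the next δ words. Computing it takes at most two updates and one application of Lemma 4.5(b). This is a circuit of size d^{O(1)} and depth O(log³d), uniformly in δ. Choose δ = O(log³d) larger than this depth.

4. For each u ∈ Σ^δ, include a copy of that circuit with the next δ words fixed to u. Arrange it in exactly δ−1 layers, inserting identity gates so that a new evaluation starts at every step.

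5. For each u and each output digit, include one AND gate. It checks that this digit of copy u is 1, that the previous δ−1 words were u₁⋯u_{δ−1}, and that the current word is u_δ.

6. The form o_a sums these AND gates over all u, weighted by the place values of the digits for a.

Exactly one u agrees with the input. Hence the network outputs π̂_j at time j. For the initial state, give every gate its intended value at the end of an infinite sequence of identical dummy blocks.

Parts 4 and 5 use |Σ|^δ d^{O(1)} = 2^{O((log log n)³)} = n^{o(1)} gates. The total is therefore √n d^{O(1)}. We obtain the following theorem.

**Theorem 4.1** *For every long-range grammar and every large n as above, there is an SRN with √n (log n)^{O(1)} binary gates and excess loss O(log³n/√n).*

*Proof.* Let Π be the probability that the network assigns to the block. On 𝒢, Lemmas 4.4 and 4.5 give

$$\Pi\ge\tfrac14\,g^{-D}\Pr[Y(0,n]=y,\ \mathcal G\mid\sigma_0]$$

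at the realized y. Off 𝒢, we have −log Π ≤ 4n log n. By (2),

$$\mathbb E[-\log\Pi]\le H(Y(0,n],\mathbf 1_{\mathcal G}\mid\sigma_0)+D\log g+2+o(1)\le nh+D\log g+4 .$$

By stationarity, every block has the same expected loss. Divide by n. ∎

## 5 The Size of Simple Recurrent Networks

In this section, we compare the construction with all predicting machines and all finite windows. Put

$$E(n)=H(Y(0,n])-nh,\qquad e(k)=H(Y_1\mid Y(-k,0])-h .$$

The least excess loss of a predictor that sees only the last k words is e(k). This sequence is nonincreasing, and E(n) = Σ_{k<n} e(k). Also, E(n) is the mutual information between the block and the entire past, so E(n) ≥ I(n).

The next lemma is the standard memory bound; compare [4].

**Lemma 5.1** *A predicting machine with m states has Δ ≥ (E(n) − log m)/n for every n.*

*Proof.* Let Π_s be the distribution it assigns to a block when started in state s, and let Π̄ be the average of these m distributions. Then Π_s ≤ mΠ̄ for every s. So each block has expected loss at least 𝔼[−log Π̄] − log m ≥ H(Y(0,n]) − log m. ∎

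**Lemma 5.2** *For every critical grammar, E(n) = O(√n).*

*Proof.* Write Y = Y(0,n]. As in Lemma 4.4, Pr[Y = y, D_n = k | σ₀] ≤ g^k Q(y), where Q(y) is the probability of the prefix y. Hence

$$H(Y)\le\mathbb E[-\log Q(Y)]\le H(Y,D_n\mid\sigma_0)+\mathbb ED_n\log g .$$

Since 1 ≤ D_n ≤ n, the right side is at most nh + log n + O(√n) by (2) and Lemma 2.2(b). ∎

**Definition 5.1** *Δ_min(N) is the infimum of the excess losses of SRNs of size at most N.*

We can now prove the main theorem.

**Theorem 5.1** *Let G be any long-range critical grammar, ambiguous or not. There are constants c, C > 0 such that, for all large N,*

$$\frac cN\le\Delta_{\min}(N)\le\frac{(\log N)^C}{N},\qquad\text{whereas}\qquad\frac c{\sqrt N}\le e(N)\le\frac C{\sqrt N}.$$

*Moreover, every predicting machine with m ≥ 2 states has excess loss at least c/log m.*

*Proof.* By Theorem 3.1, E(n) ≥ c√n for large n. Apply Lemma 5.1 with n = ⌈C log²m⌉ for a large C. This gives Δ ≥ c/log m. Taking m = |VAL|^N gives the lower bound for networks.

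For the upper bound, let n₀ = N²/(log N)^{C′} for a large constant C′. Let d be the least multiple of d₀ that is at least log²n₀, and let n be the largest multiple of d³ not exceeding n₀. Theorem 4.1 gives a network with at most N gates and the stated loss.

Finally, e(N) ≤ E(N)/N = O(N^{-1/2}) by Lemma 5.2. For a large integer constant k, the two bounds on E give

$$e(N)\ge\frac{E(kN)-E(N)}{kN}\ge\frac c{\sqrt N}.\qquad∎$$

Thus excess loss ε requires 2^{Ω(1/ε)} states, while ε^{-1}(log(1/ε))^{O(1)} gates suffice. For this task, the logarithmic end of the size bounds in [16] is the correct one, up to a polylogarithmic factor in 1/ε.

If only memory is counted, the upper bound needs no long-range assumption.

**Corollary 5.1** *For every critical grammar and all large b, some predicting machine with at most 2^b states has excess loss (log b)^{O(1)}/b.*

*Proof.* In the long-range case, use the binary network above. Otherwise, I(n) = 2E(n) − E(2n) and E(n) = o(n) give

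$$E(n)=\sum_{i\ge0}2^{-i-1}I(2^in)=O(\log n).$$

A window of k = Θ(b) words then has loss e(k) ≤ E(k)/k = O((log b)/b). ∎

The pruning also applies to complete sentences. We assume that the constants used in Section 4.3 are given to d bits.

**Corollary 5.2** *Let G be long-range, and let m be a sentence length of probability at least m^{-2}. There is a left-to-right algorithm using m(log m)^{O(1)} time and √m (log m)^{O(1)} space with the following property. On a random sentence of G conditioned on length m, with overwhelming probability, it computes the probability of that sentence within a factor 1 ± 1/m.*

*Proof.* Choose admissible n and d with m ≤ n ≤ 2m, and run the stack computation of Section 4.3 until it produces β(0,m,S). This value depends only on the first m words. Each update touches d^{O(1)} bits at the top of the stack, which gives the time and space bounds.

By (1), the text has an S-node with span (0,m] with probability at least ν_S m^{-2}. Given this event, its subtree is a derivation conditioned on length m. By Lemma 4.3, with overwhelming conditional probability, all its nodes are visible and no record is lost.

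The ratio of β(0,m,S) to the probability of the sentence is the conditional probability, given the sentence, that all nodes are visible. By Markov's inequality, this ratio is at least 1−m^{-2} with overwhelming probability. Rounding contributes only a factor e^{±ηm}. ∎

By the standard m^{-3/2} law for sentence lengths [7, Chapter VII], the condition on m holds for all sufficiently large lengths that occur.

## 6 Conclusion

Finite precision prevents a simple recurrent network from recognizing non-regular languages. We have determined what it costs in Elman's prediction task. On the text of every long-range critical grammar, the optimal excess loss with N gates is 1/N up to a polylogarithmic factor. Ambiguity, a single hidden layer and real-time operation together cost at most that factor, compared with an arbitrary machine having the same memory. A context window must be nearly quadratically larger to do as well.

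These results concern the existence of weights for a fixed grammar, and do not address training. We do not know whether the polylogarithmic factor can be removed. For grammars that are not long-range, we proved the corresponding upper bound for memory only, and the optimal number of gates remains open.
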